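# Topological Capacity of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, asymptotically in the widths, which Betti numbers the decision region of a feedforward ReLU network can have. For $d$ inputs and hidden layers of widths $n_1,\dots,n_L$, put $M=2^{-d}\prod_l (n_l^d/d!)$. We show that the attainable Betti vectors, divided by $M$, converge to the simplex $\sum_k b_k/\binom{d-1}{k}\le 1$. In particular, the largest $k$th Betti number is $(1+o(1))\binom{d-1}{k}M$. We also find the leading constants for the number of neurons needed to reach given Betti numbers, for the largest total Betti number of a decision boundary, and for the largest number of connected components with any number of classes.

## 1. Introduction

A classifier can fit a concept only if its decision region can take the shape of that concept. Betti numbers, which count components, loops and higher-dimensional holes, measure shape in a way that survives any change of coordinates. It is therefore natural to ask how much topology a given architecture can express.

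Bianchini & Scarselli (2014) posed this question and compared shallow and deep networks with smooth activations. Guss & Salakhutdinov (2018) proposed choosing an architecture from the Betti numbers of the data, and Naitzat et al. (2020) measured how trained networks change these numbers. For ReLU networks, Zhang et al. (2018) bounded the number of components through a difference-of-convex representation, and Grigsby & Lindsey (2022) found obstructions for narrow networks. The closest work is that of Ergen & Grillo (2024). They gave lower bounds on all Betti numbers that grow exponentially with depth, and upper bounds that are polynomial in the number of linear regions.

These bounds leave a gap. To our knowledge, the leading term of the maximum was unknown even for components in the plane with one hidden layer. It was also unknown how Betti numbers of different degrees constrain one another.

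We answer both questions for every fixed input dimension $d$ and depth $L$, as the widths grow:

> *up to an error $o(M)$, the Betti vectors of decision regions are exactly the nonnegative vectors satisfying*
> $$\sum_{k=0}^{d-1}\frac{\beta_k}{\binom{d-1}{k}}\le M,\qquad M=\frac1{2^d}\prod_{l=1}^L\frac{n_l^d}{d!}.$$

Thus an architecture has a single budget, which it may divide freely among the degrees. With three inputs and $n$ hidden neurons in one layer, the constraint is $\beta_0+\beta_1/2+\beta_2\le(1+o(1))n^3/48$.

Sections 2 and 3 supply the topology and an inequality for hyperplane arrangements. Section 4 fixes our notation for networks. We obtain upper bounds for all architectures in Section 5, and match them in Section 6. The proofs are in Section B of the supplement.

## 2. Betti numbers

All our spaces are locally closed sets defined by finitely many linear inequalities and Boolean operations. Coefficients lie in a fixed, arbitrary field. We write $\beta_k(X)=\dim H_k(X)$, and $h_c^i(X)=\dim H_c^i(X)$ for cohomology with compact supports. An open set $U\subseteq\mathbb R^d$ has $\beta_k(U)=0$ for $k\ge d$.

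**Definition 2.1.** The *Betti vector* of $U$ is $\beta(U)=(\beta_0(U),\dots,\beta_{d-1}(U))$. The *weight* of $b\in\mathbb R^d_{\ge0}$ is
$$\|b\|=\sum_{k=0}^{d-1}b_k\Big/\binom{d-1}{k}.$$

We use three standard facts. See Iversen (1986) for the first two and Björner (1995) for the third.

**(T1) Poincaré duality.** If $U$ is open in an affine space of dimension $e$, then $h_c^{e-k}(U)=\beta_k(U)$.

**(T2) Subadditivity.** For $A$ closed in $X$, there is an exact sequence
$$\cdots\to H_c^{i-1}(A)\to H_c^i(X\setminus A)\to H_c^i(X)\to H_c^i(A)\to\cdots.$$
Hence $h_c^i(X)\le\sum_j h_c^i(X_j)$ for any finite partition in which every initial union $X_1\cup\dots\cup X_j$ is closed in $X$.

**(T3) Nerve theorem.** A space covered by finitely many relatively closed convex subsets, all of the above kind, is homotopy equivalent to the nerve of the cover.

## 3. Hyperplane arrangements

Affine functions $\ell_1,\dots,\ell_n$ on a relatively open convex polyhedron divide it into *faces*, the nonempty sets on which their signs in $\{-,0,+\}$ are constant. Faces are again relatively open convex polyhedra. Those of full dimension are *regions*. In dimension $e$, the number of regions is at most
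$$R_e(n)=\sum_{j=0}^e\binom nj.$$
A face of codimension $c$ is a region of $n-c$ functions on a flat cut out by the other $c$. The number of such faces is therefore at most
$$\binom ncR_{e-c}(n-c)=\sum_{j=c}^e\binom jc\binom nj\le\binom ecR_e(n).\tag{1}$$

Zhang et al. (2018, Proposition 6.1) observed that a difference $f-g$ of convex piecewise linear functions is concave on each linear region of $f$. It follows that $\{f>g\}$ has at most one component per such region. When $f$ is a sum of ReLUs, we show that the same number controls all Betti numbers together.

**Theorem 3.1.** *Let $e\ge1$, and let $G\subseteq\mathbb R^e$ be an open convex polyhedron. Let $f=\sum_{i=1}^p\max\{\ell_i,0\}$ with $\ell_i$ affine, and let $g$ be convex and piecewise linear. Then $U=\{x\in G:f(x)>g(x)\}$ satisfies*
$$\sum_{k=0}^{e-1}\beta_k(U)\Big/\binom{e-1}{k}\le R_e(p).$$

The bound does not depend on $g$ or $G$. The proof groups faces by an extreme point, as in the sweeping arguments of Greene & Zaslavsky (1983). Within a group it uses the Lubell–Yamamoto–Meshalkin form of the inequality of Björner & Kalai (1988) for simplicial complexes, whose short proof we include.

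## 4. Neural networks

A *network* with widths $n_1,\dots,n_L\ge1$ is a function
$$\nu=\rho^{(L+1)}\circ\sigma\circ\rho^{(L)}\circ\cdots\circ\sigma\circ\rho^{(1)}.$$
Here $\rho^{(l)}:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ is affine with real coefficients, $n_0=d$, and $\sigma(x)=\max\{x,0\}$ coordinatewise. Until Section 6.3 the output is scalar.

The *decision region* is $\{\nu>0\}$, and we write $\beta(\nu)$ for its Betti vector. The *decision boundary* is $\{\nu=0\}$. Throughout,
$$n=\min_l n_l,\qquad M=2^{-d}\prod_{l=1}^L\frac{n_l^d}{d!},$$
and implied constants depend only on $d$ and $L$.

A *cell of level $l$* is a nonempty set of inputs on which the signs of all preactivations in the first $l$ layers are prescribed. On such a cell the next preactivations are affine, and their faces are the cells of level $l+1$ inside it. The only cell of level $0$ is $\mathbb R^d$.

The closures of the cells of level $L$ cover $\mathbb R^d$, and $\nu$ is affine on each. An affine function that is bounded above on a closed polyhedron attains its maximum. So (T3) gives, for all small $\varepsilon>0$,
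$$\{\nu\ge0\}\simeq\{\nu>-\varepsilon\},\qquad \{\nu>0\}\simeq\{\nu\ge\varepsilon\}\simeq\{\nu>\varepsilon\}.\tag{2}$$
Defining decision regions by a weak inequality would thus give the same set of Betti vectors.

## 5. Betti numbers of decision regions

We apply Theorem 3.1 on each cell of level $L-1$ and add the results using (T2). No genericity assumption on the network is needed.

**Theorem 5.1 (Weight inequality).** *If $p$ of the output weights of $\nu$ are positive, then*
$$\|\beta(\nu)\|\le R_d\bigl(p+d(L-1)\bigr)\prod_{l=1}^{L-1}R_d(n_l).$$

This holds for all dimensions, depths and widths. The right side has the same form as the product bound on the number of linear regions (Raghu et al., 2017; Zhang et al., 2018), except that only the positive neurons of the last layer are counted. By duality, we may count the negative ones instead.

**Proposition 5.2.** *For $0\le k\le d-1$,*
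$$\beta_k(\{\nu>0\})\le\beta_{d-1-k}(\{\nu\le0\})+O\Bigl(\prod_{l=1}^L n_l^{d-1}\Bigr).$$

One of the two signs occurs at most $n_L/2$ times. This accounts for the factor $2^{-d}$ in $M$.

**Corollary 5.3.** *Every network satisfies $\|\beta(\nu)\|\le M+O(M/n)$.*

## 6. Topological capacity of neural networks

We now show that Corollary 5.3 is the only constraint to leading order. We construct the layers in Section 6.1, combine them in Section 6.2, and treat more than two classes in Section 6.3.

### 6.1 Slabs as building blocks

The folding construction of Montúfar et al. (2014), also used by Ergen & Grillo (2024), divides a layer of width $w$ into $d$ groups, one for each coordinate. It makes about $(w/d)^d$ copies of a set. We use $N\gg d$ groups and confine each to a thin slab. Every $d$ slabs cross in a box, and each box carries its own grid. This raises the number of copies to about $w^d/d!$.

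**Proposition 6.1 (Folding layer).** *Let $N\ge d$, let $s\ge2$ be even, and let $B\subset\mathbb R^d$ be an open ball. There is a map $\Phi:\mathbb R^d\to\mathbb R^d$ with one hidden layer of width $N(s+2)$ such that $\Phi^{-1}(B)$ is a disjoint union of $\binom Nd s^d$ open sets, each mapped affinely and bijectively onto $B$.*

In the last layer, each box holds a neighborhood of a skeleton of its grid. The dimension of the skeleton can be chosen separately in each box.

**Proposition 6.2 (Last layer).** *Let $N\ge d$ and $t\ge2$. Let $a_0,\dots,a_{d-1}$ be nonnegative integers with sum at most $\binom Nd$. There is a network with one hidden layer of width $N(2t+1)+2\binom Nd$ whose decision region is bounded and has*
$$\beta_k=a_k\binom{d-1}{k}t^d+O\Bigl(\binom Nd t^{d-1}\Bigr),\qquad 0\le k\le d-1.$$
*If some $a_k$ equals $\binom Nd$, then width $N(2t+1)$ suffices.*

### 6.2 The simplex of Betti vectors

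**Theorem 6.3 (Topological capacity).** *The set of vectors $\beta(\nu)/M$, over all networks with widths $n_1,\dots,n_L$, is at Hausdorff distance $O(n^{-1/(d+1)})$ from the simplex*
$$\{b\in\mathbb R^d_{\ge0}:\|b\|\le1\}.$$
*Moreover, for each $0\le k\le d-1$,*
$$\max_\nu\beta_k(\nu)=\bigl(1+O(n^{-1/2})\bigr)\binom{d-1}{k}M.$$

Inverting the theorem gives the size of the smallest adequate architecture.

**Corollary 6.4.** *As $\|b\|\to\infty$, the least number of neurons in a network with $L$ hidden layers and $\beta_k(\nu)\ge b_k$ for all $k$ is*
$$(1+o(1))\,L\,(d!)^{1/d}\,\bigl(2^d\|b\|\bigr)^{1/(dL)}.$$

We also obtain an asymptotic analogue, for networks, of Harnack's theorem on real algebraic curves.

**Corollary 6.5.** *The largest sum of the Betti numbers of a decision boundary is*
$$\bigl(2+O(n^{-1/2})\bigr)\binom{d-1}{\lfloor(d-1)/2\rfloor}M.$$

### 6.3 More than two classes

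For a network with $m\ge2$ outputs, the decision region of the first class is $\{\nu_1>\nu_j\text{ for all }j\ne1\}$. The case $m=2$ is equivalent to the scalar case.

**Theorem 6.6.** *As $n\to\infty$, the largest number of connected components of a decision region with $m$ classes is*
$$(1+o(1))\,2^{\min\{m-2,\,d\}}M.$$

Each additional class thus doubles the maximum until there are $d+2$ classes. Further classes do not change the leading term.

## 7. Conclusion

To leading order, one linear inequality describes the Betti numbers available to a wide ReLU network. Each layer before the last multiplies the budget by $n_l^d/d!$. The last contributes only $(n_L/2)^d/d!$, because it needs neurons of both signs.

Our sharp results require all widths to grow. We have not determined the exact set of integer Betti vectors of a finite architecture, or the sharp constants for higher Betti numbers with more than two classes.

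# Supplementary Material

## A. Example

Take $d=2$ and one hidden layer of width $210$, so that $M=5512.5$. With $N=2$ and $t=52$, the construction of Proposition 6.2 is a single grid with $2704$ components. With $N=t=10$, the same width gives $45$ boxes and $4500$ components. Raising the output bias by one turns these into $45$ components with $45\cdot9^2=3645$ holes in total.

## B. Proofs

### B.1 Proof of Theorem 3.1

**General position.** Choose a compact set $C\subseteq U$ supporting cycles that generate the homology of $U$. Let $G'$ be the intersection of $G$ with an open cube containing $C$. Choose $\delta>0$ with $f-g\ge2\delta$ on $C$.

Perturb the $\ell_i$ so that any at most $e$ of their gradients are independent and no $e+1$ of them have a common zero. We can do this so that the resulting sum $f'$ satisfies $|f'-f|<\delta$ on $G'$. Then $U'=\{x\in G':f'>g+\delta\}$ satisfies $C\subseteq U'\subseteq U$. Hence $H_k(U')\to H_k(U)$ is onto for every $k$. We may therefore assume that $G$ is bounded and the $\ell_i$ are in general position.

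**Grouping the faces.** We consider the faces of the $\ell_i$ in all of $\mathbb R^e$. Fix a point $o$. For $S\subseteq\{1,\dots,p\}$ with $|S|\le e$, let $z_S$ be the orthogonal projection of $o$ onto $\{\ell_i=0\text{ for }i\in S\}$. For generic $o$, no $\ell_j$ with $j\notin S$ vanishes at $z_S$. Write
$$z_S-o=\sum_{i\in S}\lambda_i\nabla\ell_i.$$
Every $\lambda_i$ is nonzero, since otherwise $z_{S\setminus\{i\}}=z_S$.

For each face $F$, the point of $\overline F$ nearest to $o$ is some $z_S$. Let $W_S$ be the union of the faces with nearest point $z_S$. There are $R_e(p)$ sets $W_S$, and they partition $\mathbb R^e$.

A face $F$ has $z_S$ in its closure exactly when its signs outside $S$ agree with those of $z_S$. In that case, $z_S$ is the nearest point exactly when
$$\langle z_S-o,x-z_S\rangle=\sum_{i\in S}\lambda_i\ell_i(x)\ge0\quad\text{for all }x\in F.$$
The $\ell_i$ with $i\in S$ are independent coordinates near $z_S$. So this condition says that each of them is either zero on $F$ or has the sign of $\lambda_i$. Thus $W_S$ consists of one face $F_T$ for each $T\subseteq S$, where $T$ indexes the functions that vanish.

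If $F'\subseteq\overline F$, then the nearest point of $\overline{F'}$ is either that of $\overline F$ or strictly farther from $o$. Ordering the $W_S$ by decreasing $|z_S-o|$ therefore makes all initial unions closed. By (T1) and (T2),
$$\beta_k(U)\le\sum_S a_k(S),\qquad a_k(S):=h_c^{e-k}(U\cap W_S).$$
It remains to prove, for each $S$, that
$$\sum_{k=0}^{e-1}a_k(S)\Big/\binom{e-1}{k}\le1.\tag{3}$$

**One group.** The function $f-g$ is concave on the closure of every face. If $S=\varnothing$, then $U\cap W_S$ is open and convex, and (3) follows.

Now let $s=|S|\ge1$, and put
$$\Delta=\{T\subseteq S:U\cap F_T\ne\varnothing\}.$$
Since $U$ is open, $\Delta$ is closed under taking subsets. Fix $i\in S$, and partition $W_S$ into the convex sets
$$E_T=F_T\cup F_{T\cup\{i\}},\qquad T\subseteq S\setminus\{i\}.$$
In order of decreasing $|T|$, their initial unions are closed in $W_S$. There are three cases.

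- If $T\notin\Delta$, then $U\cap E_T$ is empty.
- If $T\in\Delta$ and $T\cup\{i\}\notin\Delta$, then $U\cap E_T$ is a nonempty relatively open convex set of dimension $e-|T|$. It contributes one to $h_c^{e-|T|}$ and nothing in other degrees.
- If $T\cup\{i\}\in\Delta$, then $U\cap E_T$ is the intersection, within a flat, of an open polyhedron and a closed half-space whose boundary meets that polyhedron. Radial rescaling from a point of this boundary makes it homeomorphic to a closed half-space. All its groups $H_c^j$ vanish.

By (T2), $a_k(S)$ is at most the number of $k$-element sets $T\in\Delta$ with $i\notin T$ and $T\cup\{i\}\notin\Delta$. In particular, $a_k(S)=0$ for $k\ge s$.

Let $\phi_k$ be the number of $k$-element sets in $\Delta$, and put $\pi_k=\phi_k/\binom sk$. Averaging over $i\in S$ gives, for $k<s$,
$$a_k(S)\le\frac{(s-k)\phi_k-(k+1)\phi_{k+1}}s=\binom{s-1}{k}(\pi_k-\pi_{k+1}).$$
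Since $s\le e$, the left side of (3) is at most $\pi_0-\pi_s\le1$. ∎

### B.2 Proof of Theorem 5.1

Let $U=\{\nu>0\}$. Order the cells of level $L-1$ by decreasing number of vanishing preactivations. Passing to a limit can only replace signs by zeros, so initial unions are closed.

Write $c(G)$ for the codimension of a cell $G$. By (T1) and (T2), for $0\le k\le d-1$,
$$\beta_k(U)=h_c^{d-k}(U)\le\sum_Gh_c^{d-k}(U\cap G)=\sum_G\beta_{k-c(G)}(U\cap G).$$
Only cells with $c(G)\le d-1$ contribute.

On each cell, $\nu$ is a sum of $p$ ReLUs of affine functions minus a convex piecewise linear function. Since $\binom{d-1-c}{k-c}\le\binom{d-1}{k}$, Theorem 3.1 gives
$$\|\beta(\nu)\|\le\sum_GR_{d-c(G)}(p).$$

Applying (1) to each layer and using Vandermonde's identity, the number of cells of codimension $c$ is at most $\binom{d(L-1)}c\prod_{l<L}R_d(n_l)$. The same identity gives
$$\sum_{c=0}^d\binom{d(L-1)}cR_{d-c}(p)=R_d\bigl(p+d(L-1)\bigr).\qquad∎$$

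### B.3 Proofs of Proposition 5.2 and Corollary 5.3

Put $U=\{\nu>0\}$ and $Z=\{\nu\le0\}$. The closures of the cells of level $L$ induce finite convex covers of both. If $Q$ is a sufficiently large open cube, intersecting with $Q$ or $\overline Q$ changes neither nerve. Thus $U\cap Q\simeq U$ and $Z\cap\overline Q\simeq Z$.

Let $j=d-1-k$. Apply the exact sequence in (T2) to $Z\cap Q\subseteq Q$ and to $Z\cap\partial Q\subseteq Z\cap\overline Q$. This gives
$$\beta_k(U)=h_c^{j+1}(U\cap Q)\le h_c^j(Z\cap Q)+1\le\beta_j(Z)+\beta_{j-1}(Z\cap\partial Q)+1.$$

Subdivide each relatively open face of $\partial Q$ by the signs of all preactivations and of $\nu$. These faces have dimension at most $d-1$, so (1) bounds the number of pieces by $O(\prod_l n_l^{d-1})$. The pieces inside $Z$ form a cell decomposition of $Z\cap\partial Q$. This proves the proposition.

For the corollary, if at most $n_L/2$ output weights are positive, apply Theorem 5.1 to $\nu$. Otherwise apply it to $\varepsilon-\nu$, whose decision region is homotopy equivalent to $Z$ by (2). Then use the proposition and the symmetry $\binom{d-1}k=\binom{d-1}{d-1-k}$. In both cases,
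$$\|\beta(\nu)\|\le R_d\bigl(\lfloor n_L/2\rfloor+d(L-1)\bigr)\prod_{l<L}R_d(n_l)+O\Bigl(\prod_l n_l^{d-1}\Bigr)=M+O(M/n).\qquad∎$$

### B.4 Proof of Proposition 6.1

We first describe the slabs used in all the constructions. Fix $T>0$. Choose affine functions $\xi_1,\dots,\xi_N$ on $\mathbb R^d$ whose zero sets are in general position, and multiply them by a large common constant. For a $d$-element set $I$, the *box*
$$K_I=\{x:0\le\xi_i(x)\le T\text{ for all }i\in I\}$$
is a parallelepiped with coordinates $(\xi_i)_{i\in I}$. As the constant grows, the boxes shrink to the distinct vertices of the arrangement. We may therefore assume:

**(a)** No point lies in $d+1$ of the slabs $\{0\le\xi_i\le T\}$.

**(b)** For some linear function $\eta$, the intervals $\eta(K_I)$ are pairwise disjoint.

A continuous piecewise linear function of one variable that is constant near $-\infty$ needs one ReLU per breakpoint. This also holds for vector-valued functions.

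Now take $T=s+1$. Let $\zeta$ vanish outside $(0,s+1)$, satisfy $\zeta(j)=(-1)^j$ for $j=1,\dots,s$, and be affine between consecutive integers. It has $s+2$ breakpoints. Since $s$ is even, it has exactly $s$ affine inverse branches over each of $(-1,0)$ and $(0,1)$.

Choose $v_1,\dots,v_N\in\mathbb R^d$, any $d$ of them independent, and set
$$\Phi(x)=\sum_{i=1}^N\zeta(\xi_i(x))\,v_i.$$
Choose a small ball $B_0$ near the origin such that, in every basis $(v_i)_{i\in I}$, all coordinates $c_{I,i}(y)$ of all $y\in B_0$ lie in $(-1,1)\setminus\{0\}$.

Suppose $\Phi(x)=y\in B_0$. At most $d$ terms of the sum are nonzero by (a), and at least $d$ by the choice of $B_0$. So for a unique $I$ we have $x\in K_I$ and
$$\zeta(\xi_i(x))=c_{I,i}(y)\quad\text{for all }i\in I.$$
Conversely, these equations imply $\Phi(x)=y$ by (a). For each $I$, their solutions form $s^d$ disjoint affine inverse branches over $B_0$. Composing $\Phi$ with an affine bijection that takes $B_0$ to $B$ finishes the proof. ∎

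### B.5 Proof of Proposition 6.2

Take slabs with $T=2t$. Let $\psi$ equal $-d$ outside $(0,2t)$. At the integers inside this interval, let it equal $0$ at odd ones and $-1$ at even ones. Interpolate linearly between consecutive integers. This gives at most $2t+1$ breakpoints.

Assign type $k$ to $a_k$ of the boxes, and type $-1$ to any remaining boxes. Write $k_I$ for the type of $K_I$. By (b), there is a piecewise linear function $\chi<d$ that equals $k_I+\frac12$ on $\eta(K_I)$, is constant near $\pm\infty$, and has at most $2\binom Nd$ breakpoints. If all types agree, we take $\chi$ constant. Define
$$\nu(x)=\chi(\eta(x))-d^2+\sum_{i=1}^N\bigl(\psi(\xi_i(x))+d\bigr).$$

Outside the interiors of the boxes, at most $d-1$ terms of the sum are nonzero, and each is at most $d$. Hence $\nu\le\chi-d<0$ there. On a box $K_I$ of type $k$,
$$\nu=k+\tfrac12+\sum_{i\in I}\psi(\xi_i).$$
This is negative if $k=-1$. For $k\ge0$, we claim that its positive set deformation retracts onto the $k$-skeleton of the cubical grid with vertex set $\{1,3,\dots,2t-1\}^d$.

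First move each coordinate into $[1,2t-1]$, which does not decrease $\nu$. Let $\delta_i\in[0,1]$ be the distance from $\xi_i$ to the nearest odd integer. The positive set is now
$$\Bigl\{\sum_{i\in I}\delta_i<k+\tfrac12\Bigr\}.$$
It contains the $k$-skeleton, which is the set where at most $k$ of the $\delta_i$ are nonzero.

Let $u$ be the $(k+1)$st largest $\delta_i$. On the positive set, $u<1$. For $0\le\tau\le1$, keep each coordinate in its unit interval and replace $\delta_i$ by
$$\max\Bigl\{0,\frac{\delta_i-\tau u}{1-\tau u}\Bigr\}.$$
This fixes the values $0$ and $1$, so it is continuous across unit intervals. It increases no $\delta_i$, fixes the skeleton, and ends in the skeleton. The claim follows.

The full grid is contractible and has $\binom dj(t-1)^jt^{d-j}$ cells of dimension $j$. So the reduced homology of its $k$-skeleton lies in degree $k$ and has rank
$$\sum_{j=k+1}^d(-1)^{j-k-1}\binom dj(t-1)^jt^{d-j}=\binom{d-1}kt^d+O(t^{d-1}).$$
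Sum over the boxes. The additional $1$ that each nonempty box contributes to $\beta_0$ is absorbed in the error term. ∎

### B.6 Proof of Theorem 6.3

Corollary 5.3 places every $\beta(\nu)/M$ within $O(1/n)$ of the simplex. It also gives the upper bound on each $\beta_k$. For the converse we may assume that $n$ is large.

Let $b$ be in the simplex. Apply Proposition 6.2 with
$$N=\lfloor n_L^{1/(d+1)}\rfloor,\qquad a_k=\Bigl\lfloor\binom Nd\,b_k\Big/\binom{d-1}k\Bigr\rfloor,$$
and with the largest $t$ allowed by width $n_L$. Both $\binom Nd$ and $N$ are $O(n_L/N)$, so $2Nt=n_L(1+O(1/N))$. Also $1/t=O(1/N)$. We obtain a bounded decision region with Betti vector
$$\frac{(n_L/2)^d}{d!}\bigl(b+O(1/N)\bigr).$$

For $l=L-1,\dots,1$, precompose with the map of Proposition 6.1. Take $B$ to contain the current decision region, $N=\lfloor\sqrt{n_l}\rfloor$, and $s$ the largest even integer with $N(s+2)\le n_l$. Consecutive affine maps merge, and unused neurons receive zero weights. The new decision region is bounded, and it is the topological disjoint union of
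$$\binom Nd s^d=\frac{n_l^d}{d!}\bigl(1+O(n_l^{-1/2})\bigr)$$
copies of the old one. In the end, $\beta(\nu)/M=b+O(n^{-1/(d+1)})$.

To maximize a single $\beta_k$, use $N=\lfloor\sqrt{n_L}\rfloor$ and $a_k=\binom Nd$ in the last layer. Only width $N(2t+1)$ is then needed, and the relative error is $O(n^{-1/2})$. ∎

### B.7 Proofs of Corollaries 6.4 and 6.5

Suppose a network has $S$ neurons in total. Corollary 5.3 and the inequality of arithmetic and geometric means give
$$\|\beta(\nu)\|\le\frac{(S/L)^{dL}}{2^d(d!)^L}+O(S^{dL-1}).$$
This is the lower bound in Corollary 6.4.

For the upper bound, fix $\varepsilon>0$ and take the smallest equal widths with $M\ge(1+\varepsilon)\|b\|$. Put $\gamma=\varepsilon/(d(1+\varepsilon))$. Then $b/M+\gamma(1,\dots,1)$ lies in the simplex. Once $\|b\|$ is large, Theorem 6.3 approximates this point to within $\gamma$, which gives $\beta_k(\nu)\ge b_k$ for all $k$. Now let $\varepsilon\to0$.

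For Corollary 6.5, we may assume that the boundary is nonempty. The Mayer–Vietoris sequence for $\mathbb R^d=\{\nu\ge0\}\cup\{\nu\le0\}$ gives
$$\tilde H_j(\{\nu=0\})\cong\tilde H_j(\{\nu\ge0\})\oplus\tilde H_j(\{\nu\le0\}).$$
Put $k=\lfloor(d-1)/2\rfloor$. By (2) and Corollary 5.3, each of the two sets on the right has total Betti number at most $\binom{d-1}k(M+O(M/n))$.

Conversely, let $\nu$ maximize $\beta_k$, and let $\varepsilon>0$ be small. By (2) and Proposition 5.2, both $\beta_k(\{\nu\ge\varepsilon\})$ and $\beta_{d-1-k}(\{\nu\le\varepsilon\})$ are at least $\beta_k(\nu)-O(M/n)$. Apply the displayed isomorphism to $\nu-\varepsilon$. ∎

### B.8 Proof of Theorem 6.6

Put $r=m-1$. The decision regions in question are exactly the sets
$$U=\{\mu_1>0,\dots,\mu_r>0\},$$
where $\mu$ is a network with $r$ outputs and the given widths.

**Upper bound.** Choose $\delta>0$ and an open cube $Q$ such that
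$$X=\{x\in\overline Q:\min_j\mu_j(x)\ge\delta\}$$
meets every component of $U$. Since $X\subseteq U$, it suffices to count the components of $X$.

The set $X$ meets each cell of level $L$ in a convex set. By (1), only $O(M/n)$ of its components meet $\partial Q$ or a cell of level $L-1$ with positive codimension. Every other component $C$ is a compact subset of $G\cap Q$, for one of at most $\prod_{l<L}R_d(n_l)$ open cells $G$ of level $L-1$.

Fix $G$, and extend the last preactivations affinely from $G$ to $\mathbb R^d$. They define at most $R_d(n_L)$ regions. If $P$ is the closure of one of them, then $P\cap G\cap Q\cap X$ is convex. So $P$ meets at most one such component $C$. This proves the bound when $r\ge d+1$.

For $r\le d$, we show that each $C$ meets at least $2^{d+1-r}$ closed regions. Take one closed region $P$ that meets $C$. Let $\tilde\mu_j$ be affine functions that agree with $\mu_j$ on $P\cap G$, and put
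$$Y=\{x\in P:\min_j\tilde\mu_j(x)\ge\delta\}.$$
The convex set $Y\cap G\cap Q$ lies in $X$ and meets $C$, so it equals $Y\cap C$. It is therefore nonempty, open and closed in $Y$. Hence $Y\subseteq C$, and $Y$ is compact.

It follows that the linear program
$$\max\{\tau:x\in P,\ \tau\le\tilde\mu_j(x)\text{ for }j=1,\dots,r\}$$
has a nonempty compact set of optima, and thus an optimal vertex $(z,\tau)$ with $z\in C$. At this vertex, $d+1$ independent constraints are tight. At least $d+1-r$ of them come from $P$. So $z$ lies on that many hyperplanes with independent normals, and hence in at least $2^{d+1-r}$ closed regions.

The number of components is therefore at most
$$2^{r-1-d}\prod_lR_d(n_l)+O(M/n)=(1+o(1))\,2^{r-1}M.$$

**Lower bound.** If $r\ge d+1$, make all $L$ layers folding layers as in Section B.6. Let the output inequalities define an open simplex. This gives $(1+o(1))2^dM$ components.

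Now let $r\le d$. Folding layers multiply the number of bounded components by at least the factor in Section B.6. It therefore suffices to build a last layer with $(1-o(1))2^{r-1}(n_L/2)^d/d!$ bounded components.

Take slabs with $T=2t$. Let $\omega$ vanish outside $(0,2t)$, equal $1$ at the odd integers and $0$ at the even integers of $[0,2t]$, and be affine in between. Choose $w_1,\dots,w_N\in\mathbb R^r$, any $r$ of them independent. Choose $v\in\mathbb R^r$ outside every span of $r-1$ of them.

For each box $K_I$, choose $J\subset I$ with $|J|=r-1$. Let $\alpha_I$ be the linear functional with $\alpha_I(v)=1$ that vanishes on $w_j$ for $j\in J$. It is nonzero on every other $w_i$. Choose an open simplicial cone $\Gamma\ni v$ so narrow that every $\alpha_I$ is positive on $\overline\Gamma\setminus\{0\}$.

Define $u^I\in[0,1]^I$ and $y_I\in\mathbb R^r$ by
$$u^I_i=\begin{cases}1/2&\text{if }i\in J,\\1&\text{if }\alpha_I(w_i)>0,\\0&\text{if }\alpha_I(w_i)<0,\end{cases}\qquad y_I=\sum_{i\in I}u^I_iw_i.$$

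We claim that $u^I$ is the only $u\in[0,1]^I$ with $\sum_i u_iw_i-y_I\in\overline\Gamma$. Indeed, $\alpha_I$ is nonpositive on this vector, so the vector must be zero. Applying $\alpha_I$ forces $u_i=u_i^I$ outside $J$, and independence then forces equality on $J$.

By compactness, there is an $\varepsilon>0$ such that, for every $I$ and every $u\in[0,1]^I$,
$$\sum_{i\in I}u_iw_i-y_I+\varepsilon v\in\Gamma\quad\Longrightarrow\quad\|u-u^I\|_\infty<\tfrac14.\tag{4}$$

By (b), there is a vector-valued piecewise linear $\chi$ that equals $y_I$ on $\eta(K_I)$ and uses at most $2\binom Nd$ neurons. Consider the region
$$\Bigl\{x:\sum_{i=1}^N\omega(\xi_i(x))w_i-\chi(\eta(x))+\varepsilon v\in\Gamma\Bigr\}.$$
It is defined by $r$ output inequalities on a layer of width $N(2t+1)+2\binom Nd$.

In $K_I$, the region contains every point with $(\omega(\xi_i))_{i\in I}=u^I$. By (4), its intersection with $K_I$ lies within distance $1/4$ of these points, in the maximum norm of the box coordinates. The points are at mutual distance at least $1$. At least $(2t)^{r-1}(t-1)^{d-r+1}$ of them are at distance at least $1/2$ from the boundary of the box, and each of those lies in its own bounded component.

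There are thus at least $\binom Nd2^{r-1}(t-1)^d$ bounded components. Taking $N=\lfloor n_L^{1/(d+1)}\rfloor$ and the largest admissible $t$ gives the required number. ∎
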